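# HALLEY'S METHOD REACHES THE KANTOROVICH BOUND UNDER A CENTERED LIPSCHITZ CONDITION IN COMPLEX HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the second derivative is Lipschitz, Halley's method converges up to the Kantorovich bound on the initial residual. We prove that for holomorphic operators on a complex Hilbert space this bound remains valid with the centered Lipschitz constant, provided the centered condition holds on the ball where the majorizing cubic decreases. In the same setting, a bound $M$ for the normalized second derivative on the ball of radius $1/M$, together with $M\eta\le 1/2$, is also sufficient. Both criteria are best possible, and both fail in the real Euclidean plane. In every complex Banach space we obtain a local error estimate with optimal leading constant, valid up to half the radius on which the centered condition is assumed.

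**MSC 2020.** 65J15, 65H10, 47J25, 46G20.

**Keywords.** Halley's method, semi-local convergence, centered Lipschitz condition, holomorphic operator, Wiener's inequality.

## 1. INTRODUCTION

Let $X,Y$ be Banach spaces, $D\subset X$ an open convex set, and $F:D\to Y$ a twice continuously Fréchet differentiable operator. We consider the equation

$$F(x)=0\tag{1.1}$$

and Halley's iteration for it,

$$x_{n+1}=x_n-(I-L_F(x_n))^{-1}F'(x_n)^{-1}F(x_n),\tag{1.2}$$

where $L_F(x)=\frac12F'(x)^{-1}F''(x)F'(x)^{-1}F(x)$. Open and closed balls are written $U(x,r)$ and $\overline U(x,r)$. We label the usual hypotheses as Argyros and Ren [1] do:

- $(C_1)$ $F'(x_0)$ has a bounded inverse;
- $(C_2)$ $\|F'(x_0)^{-1}F(x_0)\|\le\eta$;
- $(C_3)$ $\|F'(x_0)^{-1}F''(x)\|\le M$;
- $(C_4)$ $\|F'(x_0)^{-1}[F''(x)-F''(y)]\|\le K\|x-y\|$.

The centered versions of the last two are

- $(C_3)'$ $\|F'(x_0)^{-1}F''(x_0)\|\le\beta$;
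- $(C_4)'$ $\|F'(x_0)^{-1}[F''(x)-F''(x_0)]\|\le L\|x-x_0\|$.

On $[0,\infty)$ the function $t-\frac\beta2t^2-\frac L6t^3$ has the maximum point and maximum value

$$\varrho(\beta,L)=\frac{2}{\beta+\sqrt{\beta^2+2L}},\qquad 
\eta^\star(\beta,L)=\frac{2(\beta+2\sqrt{\beta^2+2L})}{3(\beta+\sqrt{\beta^2+2L})^2}.\tag{1.3}$$

We call $\eta^\star$ the Kantorovich bound. For $L=0$ it is the constant $1/(2\beta)$ of the Newton–Kantorovich theorem [8].

Under $(C_1)$, $(C_2)$, $(C_3)'$ and $(C_4)$, Halley's method converges if $\eta<\eta^\star(\beta,K)$; see Han and Wang [7]. Ling and Xu [9] replaced the cubic by a general majorant $\varphi$, which also covers Smale-type conditions for analytic operators. For smooth data their hypothesis amounts to $\|F'(x_0)^{-1}F'''(x)\|\le\varphi'''(\|x-x_0\|)$. Convergence under fewer hypotheses was studied by Ezquerro and Hernández [4].

For Newton's method, Gutiérrez [6] showed that $(C_4)'$ is enough up to the bound $\eta^\star(\beta,L)$; see also [3]. Halley's method is more delicate, since it evaluates $F''$ at points where $(C_4)'$ says little about the variation of $F''$. A theorem under $(C_4)'$ was stated by Xu and Ling [11]. Argyros and Ren [1] refuted it and proved a substitute, whose hypotheses force $\eta<\frac12\eta^\star(\beta,L)$ (Remark 5).

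The proof in [1] does not distinguish real from complex scalars, but every example there extends holomorphically to a complex neighbourhood of its base point. This suggests a question: *for holomorphic operators, does Halley's method lose anything when the Lipschitz condition is centered?*

We show that in complex Hilbert spaces the convergence criterion loses nothing. If $(C_4)'$ holds on $U(x_0,\varrho(\beta,L))$, then $\eta\le\eta^\star(\beta,L)$ suffices, however large $K$ may be. Likewise, if $(C_3)$ holds on $U(x_0,1/M)$, then $M\eta\le\frac12$ suffices. Both statements are false in the real plane, so no argument valid over both fields can give them. We leave open whether they hold in all complex Banach spaces.

The proof rests on a trade-off. A bounded holomorphic second derivative can vary quickly along a step only if it is far from extremal in the direction of that step. In that case the step is shorter than the scalar majorizing step, and this compensates for the variation. We quantify the first fact by the operator form of F. Wiener's coefficient inequality (see [2, 10]). A Fejér–Riesz factorization of degree one reduces the centered condition to a uniform bound.

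Section 2 treats semi-local convergence and Section 3 local convergence. Section 4 compares the criteria on examples and examines the role of the scalars and of the norm.

## 2. SEMI-LOCAL CONVERGENCE ANALYSIS

In this section $X$ is a complex Hilbert space, $Y$ is a complex Banach space, and $F$ is holomorphic, that is, Fréchet differentiable over $\mathbb C$. We assume $(C_1)$, $(C_2)$ and one of the following.

- **(A)** $L>0$, $\varrho=\varrho(\beta,L)$, $U(x_0,\varrho)\subset D$, and $(C_3)'$, $(C_4)'$ hold on this ball.
- **(B)** $M>0$, $\varrho=1/M$, $U(x_0,\varrho)\subset D$, and $(C_3)$ holds on this ball. In this case we put $\beta=M$ and $L=0$.

In both cases $F$ is Lipschitz on the ball, and we extend it by continuity to the closure. For $\eta\le\eta^\star=\eta^\star(\beta,L)$, let $t^\star$ be the zero of $\eta-t+\frac\beta2t^2+\frac L6t^3$ in $[0,\varrho]$.

**Theorem 1.** *Let $X$ be a complex Hilbert space and $F$ holomorphic. Assume $(C_1)$, $(C_2)$, either* (A) *or* (B), *and*

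$$\eta\le\eta^\star,\tag{2.1}$$

*which in case* (B) *means $M\eta\le\frac12$. Then the iterates* (1.2) *exist, lie in $U(x_0,\varrho)$ and converge to a point $x^\star\in\overline U(x_0,t^\star)$. This point is the only zero of $F$ in $\overline U(x_0,\varrho)$, and*

$$\|x_n-x^\star\|\le 2^{-n}\varrho\qquad(n\ge0).\tag{2.2}$$

*If $\eta<\eta^\star$, the convergence is at least Q-cubic. For every $\eta>\eta^\star$ there is a polynomial on $X=\mathbb C$ which satisfies the other hypotheses and has no zero in $\overline U(x_0,\varrho)$.*

We first normalize. Replacing $F$ by $\varrho^{-1}F'(x_0)^{-1}F(x_0+\varrho\,\cdot)$, we may assume

$$Y=X,\qquad x_0=0,\qquad F'(0)=I,\qquad \varrho=1,\qquad \beta+\tfrac L2=1 .$$

The polynomial

$$f(t)=\eta^\star-t+\tfrac\beta2t^2+\tfrac L6t^3$$

is convex and decreasing on $[0,1]$, with $f(1)=f'(1)=0$. For $t\in[0,1)$ put

$$e=1-t,\qquad p=-f'(t),\qquad m=f''(t),\qquad \sigma=\frac{f(t)}p,\qquad \kappa=\frac{m\sigma}{2p}.$$

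Let $\lambda=2-Le/(\beta+L)\in[1,2]$. Expansion at $1$ gives

$$f(t)=\tfrac16(\beta+L)e^2(\lambda+1),\qquad p=\tfrac12(\beta+L)e\lambda,\qquad m=(\beta+L)(\lambda-1).$$

Hence

$$\kappa=\frac{1-\lambda^{-2}}3\le\frac14,\qquad 
\frac{\sigma}{(1-\kappa)e}=\frac{\lambda(\lambda+1)}{2\lambda^2+1}\in\Big[\frac23,1\Big).\tag{2.3}$$

Call $t$ *admissible* if $\frac23\le t<1$ in case (A), or $0\le t<1$ in case (B). Then $\lambda\in[\frac53,2]$. On this interval the last quotient in (2.3) decreases from $40/59$. So for admissible $t$,

$$\tfrac15\le\kappa\le\tfrac14,\qquad \frac{\sigma}{1-\kappa}\le0.68\,e.\tag{2.4}$$

As in the treatment of Newton's method in [5], we work with a family of sets,

$$Z(t)=\{x:\ \|x\|\le t,\ \|F(x)\|\le f(t)\},\qquad 0\le t<1.$$

Let $x\in Z(t)$. Then $\|F''(x)\|\le m$ and $\|I-F'(x)\|\le1-p$, so $\|F'(x)^{-1}\|\le1/p$. The Newton step $s=-F'(x)^{-1}F(x)$ satisfies $\|s\|\le\sigma$, and $\|L_F(x)\|\le\kappa$. Thus the Halley step $h=(I-L_F(x))^{-1}s$ exists. Writing $\delta=\|h\|$ and $w=h-s$, we have

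$$\delta\le\frac\sigma{1-\kappa},\qquad w=-\tfrac12F'(x)^{-1}F''(x)(s,h),\qquad \|w\|\le\kappa\delta.\tag{2.5}$$

Since $F(x)+F'(x)h=F'(x)w$, Taylor's formula gives the standard identity

$$F(x+h)=\tfrac12F''(x)(w,h)+\int_0^1(1-\theta)[F''(x+\theta h)-F''(x)](h,h)\,d\theta.\tag{2.6}$$

We need three lemmas. The open unit disc is denoted by $\mathbb D$.

**Lemma 2.** *Let $S(\zeta)=\sum_{j\ge0}S_j\zeta^j$ be holomorphic on $\mathbb D$, with values in the contractions of $X$. Let $a_j\ge0$ and $k=\sum_{j\ge1}a_j<\infty$. Then for all $w,h\in X$,*

$$\Big\|S_0w+\sum_{j\ge1}a_jS_jh\Big\|^2\le\|w\|^2+k^2\big(\|h\|^2-\|S_0h\|^2\big).$$

*Proof.* Fix $j\ge1$, $0<r<1$ and $v\in X$. The mean over $|\zeta|=1$ of

$$\big\langle S(r\zeta)(h+\zeta^jS_0^*v),\ S_0h+\zeta^jv\big\rangle$$

equals $\|S_0h\|^2+r^j\langle S_jh,v\rangle+\|S_0^*v\|^2$. Its real part is at most

$$\tfrac12\big(\|h\|^2+\|S_0^*v\|^2+\|S_0h\|^2+\|v\|^2\big).$$

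Letting $r\to1$, we get

$$2\operatorname{Re}\langle S_jh,v\rangle\le(\|h\|^2-\|S_0h\|^2)+(\|v\|^2-\|S_0^*v\|^2).$$

Optimizing over complex multiples of $v$ gives Wiener's inequality

$$|\langle S_jh,v\rangle|\le(\|h\|^2-\|S_0h\|^2)^{1/2}(\|v\|^2-\|S_0^*v\|^2)^{1/2}.$$

For $\|v\|=1$ it follows that

$$\Big|\Big\langle S_0w+\sum_{j\ge1} a_jS_jh,\,v\Big\rangle\Big|\le\|w\|\,\|S_0^*v\|+k(\|h\|^2-\|S_0h\|^2)^{1/2}(1-\|S_0^*v\|^2)^{1/2}.$$

The Cauchy–Schwarz inequality in $\mathbb R^2$ finishes the proof. $\square$

**Lemma 3.** *Let $t$ be admissible, $x\in Z(t)$ and $h\ne0$. Put $y(\zeta)=x+\zeta eh/\delta$. There is a number $\mu\in[0,\frac13]$ with*

$$m\mu\le\tfrac14Le,\qquad \|x+h\|\le t+(1-2\mu)\delta,\tag{2.7}$$

*and there are holomorphic functions $P,V$ on $\mathbb D$, with values in the bounded bilinear maps, such that*

$$F''(y(\zeta))=P(\zeta)+V(\zeta),\qquad \|P(\zeta)\|\le(1+\mu)m,\qquad\|V(\zeta)\|\le Le|\zeta|.\tag{2.8}$$

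*Proof.* Note that $y(\mathbb D)\subset U(0,1)$. In case (B) take $\mu=0$ and $V=0$.

In case (A) we have $e\le t/2$. Put $\gamma=\langle h,x\rangle/(t\delta)$, so that $|\gamma|\le1$, and define

$$\tau=\tfrac12\Big(\sqrt{t^2+e^2+2te|\gamma|}+\sqrt{t^2+e^2-2te|\gamma|}\Big).$$

As a function of $|\gamma|\in[0,1]$, $\tau$ is concave and decreases from $\sqrt{t^2+e^2}$ to $t$. Its derivative at $1$ is $-te^2/(t^2-e^2)\ge-t/3$. Therefore

$$0\le\tau-t\le\min\Big\{\frac e4,\ \frac{t(1-|\gamma|)}3\Big\}.\tag{2.9}$$

The polynomial $\omega(\zeta)=\tau+te\gamma\zeta/\tau$ has no zero in $\overline{\mathbb D}$. For $|\zeta|=1$,

$$|\omega(\zeta)|^2=t^2+e^2+2te\operatorname{Re}(\gamma\zeta)\ge\|y(\zeta)\|^2 .$$

By $(C_4)'$ and the maximum principle, the function

$$\xi(\zeta)=\frac{F''(y(\zeta))-F''(0)}{\omega(\zeta)}$$

has norm at most $L$ on $\mathbb D$. So (2.8) holds with

$$P=F''(0)+\tau\xi,\qquad V(\zeta)=\frac{te\gamma}\tau\,\zeta\,\xi(\zeta),\qquad \mu=\frac{L(\tau-t)}m .$$

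By (2.9) and $m\ge Lt$, we have $m\mu\le Le/4$ and $\mu\le(1-|\gamma|)/3$. Finally, $\|x+h\|^2\le(t+\delta)^2-2t\delta(1-|\gamma|)$ and $t/(t+\delta)\ge\frac23$. Hence

$$\|x+h\|\le t+\delta-\tfrac23\delta(1-|\gamma|)\le t+(1-2\mu)\delta.\qquad\square$$

The next lemma is the main step. Its new level $t^+$ depends on the step actually taken, so no majorizing sequence is fixed in advance.

**Lemma 4.** *Let $t$ be admissible and $x\in Z(t)$. Then $x+h\in Z(t^+)$ for some $t^+\in[t+\frac e2,1)$. In case* (B) *one can also arrange $t^+\ge t+\delta$.*

*Proof.* If $h=0$, then $F(x)=0$ and $t^+=t+e/2$ works. Let $h\neq0$, and put

$$q=\frac\delta e,\qquad a_j=\frac{2q^j}{(j+1)(j+2)},\qquad k=\sum_{j\ge1}a_j .$$

By (2.4) and (2.5), $q\le0.68$. Thus

$$k\le\frac q3+\frac{q^2}6+\frac{q^3}{10}+\frac{q^4}{15(1-q)}<0.38,$$

and $k^2<3/20$. Since $20\kappa(1-2\kappa)-3(1-\kappa)=(5\kappa-1)(3-8\kappa)\ge0$ and $\kappa(1-\kappa)\ge4/25$, we obtain

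$$k^2\le\frac{\kappa(1-2\kappa)}{1-\kappa},\qquad \kappa^2+k^2\le\kappa\le\frac14.\tag{2.10}$$

*Step 1: the new residual.* Define a contraction $T$, a seminorm $N$ and a number $A\in[0,1]$ by

$$Tu=\frac{F''(x)(u,h)}{m\delta},\qquad N(u)=(\|u\|^2-\|Tu\|^2)^{1/2},\qquad A=\frac{\|Ts\|}\sigma .$$

The formula for $w$ in (2.5) gives

$$\|w\|\le\kappa A\delta.\tag{2.11}$$

Take $\mu,P,V$ from Lemma 3, and let $S(\zeta)u=P(\zeta)(u,h)/((1+\mu)m\delta)$. These operators are contractions. As $V(0)=0$, we have $S_0=T/(1+\mu)$. Since $x+\theta h=y(q\theta)$, identity (2.6) becomes

$$F(x+h)=\frac{(1+\mu)m\delta}2\Big(S_0w+\sum_{j\ge1}a_jS_jh\Big)+\int_0^1(1-\theta)V(q\theta)(h,h)\,d\theta .$$

Lemma 2, (2.8) and (2.11) yield

$$\|F(x+h)\|\le\tfrac12m\delta^2Q+\tfrac16L\delta^3,\tag{2.12}$$

where $Q\ge0$ is given by

$$Q^2=(1+\mu)^2\kappa^2A^2+k^2\Big((1+\mu)^2-1+\frac{N(h)^2}{\delta^2}\Big).\tag{2.13}$$

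*Step 2: comparison with $f(t+\delta)$.* Put

$$J=\frac{1-\sigma/\delta}\kappa,\qquad W=1-J+\kappa J^2 .$$

From $\delta\le\sigma+\kappa A\delta$ we get $J\le A$. Also $p(\delta-\sigma)=\frac12m\delta^2J(1-\kappa J)$, so Taylor's formula for $f$ reads

$$f(t+\delta)=\tfrac12m\delta^2W+\tfrac16L\delta^3.\tag{2.14}$$

We claim that

$$W\ge\kappa,\qquad \kappa^2A^2+k^2\frac{N(h)^2}{\delta^2}\le W^2.\tag{2.15}$$

If $J<0$, then $W>1$ and the claim follows from (2.10). Let $0\le J\le A$, and put $\nu=\delta/\sigma\in[1,1/(1-\kappa)]$. Expanding inner products and using $\|s\|\le\sigma$, we find

$$\begin{aligned}\|h-\nu s\|^2&=\nu\|w\|^2-(\nu-1)\delta^2+\nu(\nu-1)\|s\|^2\\
&\le\nu\big(\|w\|^2-(\delta-\sigma)^2\big)\le\frac{\kappa^2\delta^2}{1-\kappa}(A^2-J^2).\end{aligned}$$

Moreover $N(\nu s)\le\delta\sqrt{1-A^2}$. The triangle inequality for $N$ therefore gives

$$\frac{N(h)}\delta\le\sqrt{1-A^2}+\frac\kappa{\sqrt{1-\kappa}}\sqrt{A^2-J^2}.$$

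We apply the Cauchy–Schwarz inequality with the weights $\kappa(1-\kappa)$ and $\kappa(1-2\kappa)$. By (2.10),

$$\frac1{\kappa(1-\kappa)}+\frac{\kappa}{(1-\kappa)(1-2\kappa)}=\frac{1-\kappa}{\kappa(1-2\kappa)}\le\frac1{k^2}.$$

Consequently

$$\begin{aligned}\kappa^2A^2+k^2\frac{N(h)^2}{\delta^2}&\le\kappa^2A^2+\kappa(1-\kappa)(1-A^2)+\kappa(1-2\kappa)(A^2-J^2)\\&=\kappa^2+\kappa(1-2\kappa)(1-J^2).\end{aligned}$$

On the other hand, $W-\kappa=(1-J)(1-\kappa-\kappa J)\ge(1-J)(1-2\kappa)\ge0$. Hence

$$W^2\ge\kappa^2+2\kappa(1-2\kappa)(1-J)\ge\kappa^2+\kappa(1-2\kappa)(1-J^2).$$

This proves (2.15).

*Step 3: the new level.* By (2.10), (2.13) and (2.15),

$$Q^2\le W^2+(\kappa^2+k^2)(2\mu+\mu^2)\le(W+\mu)^2 .$$

We also have $-f'(t+\delta)\ge m(e-\delta)\ge m\delta/4$. So (2.12), (2.14) and the convexity of $f$ give

$$\|F(x+h)\|\le f(t+\delta)+\tfrac12m\delta^2\mu\le f\big(t+(1-2\mu)\delta\big).\tag{2.16}$$

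Next, (2.10) and (2.13) give $Q\le(1+\mu)/2$. Using (2.7), $\delta^2\le e^2/2$ and $\delta^3\le e^3/3$ in (2.12), we obtain

$$\|F(x+h)\|\le\frac{me^2}8+\Big(\frac1{32}+\frac1{18}\Big)Le^3\le\frac{me^2}8+\frac{5Le^3}{48}=f\Big(t+\frac e2\Big).\tag{2.17}$$

By (2.7), (2.16) and (2.17), the number $t^+=t+\max\{e/2,(1-2\mu)\delta\}$ has the required properties. In case (B) we have $\mu=0$, so $t^+\ge t+\delta$. $\square$

*Proof of Theorem 1.* By (2.1), $x_0=0\in Z(0)$.

In case (B), Lemma 4 gives $x_n\in Z(t_n)$ with $1-t_n\le2^{-n}$ and $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$. So the iterates converge and (2.2) holds.

In case (A) we treat the first step directly. Take $t=0$ and $t_1=\sigma/(1-\kappa)$, which is admissible by (2.3). From (2.5), (2.6) and $(C_4)'$,

$$\|x_1\|\le t_1,\qquad\|F(x_1)\|\le\tfrac12\beta\kappa t_1^2+\tfrac16Lt_1^3=f(t_1).$$

Lemma 4 now gives $x_n\in Z(t_n)$ with $1-t_n\le\frac23\,2^{-n}$ for $n\ge1$. By (2.4) and (2.5),

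$$\sum_{j\ge n}\|x_{j+1}-x_j\|\le0.68\cdot\tfrac43\,2^{-n}<2^{-n}\qquad(n\ge1).$$

Again the iterates converge, to a point of $\overline U(0,1)$, and (2.2) holds.

In both cases $\|F(x_n)\|\le f(t_n)\to0$, so $F(x^\star)=0$. Then

$$\|x^\star\|=\|x^\star-F(x^\star)\|\le\eta+\tfrac\beta2\|x^\star\|^2+\tfrac L6\|x^\star\|^3,$$

which together with $\|x^\star\|\le1$ implies $\|x^\star\|\le t^\star$.

For distinct $u,v\in\overline U(0,1)$, the open segment between them lies in $U(0,1)$, where $\|I-F'\|<1$. Hence $\|F(u)-F(v)-(u-v)\|<\|u-v\|$. Thus $F$ is injective on the closed ball, and the zero is unique.

If $\eta<\eta^\star$, then $\|x^\star\|<1$. So $F$ is holomorphic near $x^\star$ and $F'(x^\star)$ is invertible. Theorem 7 below, applied on a small ball around $x^\star$, gives Q-cubic convergence.

Finally, let $\eta>\eta^\star$ and consider the complex polynomial $f+\eta-\eta^\star$. By the preceding injectivity argument, which does not use (2.1), it has at most one zero in $\overline{\mathbb D}$. Such a zero would equal its conjugate. But the polynomial is positive on $[-1,1]$. $\square$

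**Remark 5.** Theorem 3 of [1] involves numbers $R_0>\eta_0\ge\eta$ and $\alpha=(LR_0+\beta)R_0<1$. Formula (2.4) of that paper implies

$$1-\frac{\eta_0}{R_0}\ge\frac{\alpha\eta_0}{(1-\alpha)R_0}.$$

Its hypotheses therefore force

$$\eta\le R_0-\beta R_0^2-LR_0^3\le\eta^\star(2\beta,6L)<\eta^\star(2\beta,4L)=\tfrac12\eta^\star(\beta,L).$$

The ball used in [1] has radius $\varrho(\beta,2L)$, which is smaller than ours. If $(C_4)'$ is known only there, Theorem 1 applies with $2L$ in place of $L$, and $\eta^\star(\beta,2L)>\eta^\star(2\beta,6L)$. So in complex Hilbert spaces Theorem 1 gives convergence in every case covered by [1, Theorem 3].

**Remark 6.** By the Schwarz lemma, $(C_4)'$ on $U(x_0,\varrho)$ is equivalent for holomorphic $F$ to the uniform bound $\|F'(x_0)^{-1}[F''(x)-F''(x_0)]\|\le L\varrho$ on that ball. Thus checking (A) requires no difference quotients of $F''$.

## 3. LOCAL CONVERGENCE OF HALLEY'S METHOD

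Near a solution the inner product is not needed. Suppose that $F(x^\star)=0$, that $F'(x^\star)$ has a bounded inverse, and that on $U(x^\star,r)\subset D$,

$$\begin{gathered}\|F'(x^\star)^{-1}[F'(x)-F'(x^\star)]\|\le l\|x-x^\star\|,\qquad \|F'(x^\star)^{-1}F''(x^\star)\|\le c,\\ \|F'(x^\star)^{-1}[F''(x)-F''(x^\star)]\|\le d\|x-x^\star\|.\end{gathered}\tag{3.1}$$

Define

$$g(t)=\frac{(c+dt)(1+\frac l2t)t}{2(1-lt)^2},\qquad 
C(t)=\frac1{12(1-lt)(1-g(t))}\Big(2d+\frac{(c+dt)(3c+2dt)}{1-lt}\Big).$$

Theorem 5 of [1] has the same error factor with $10d$ in place of the first summand $2d$.

**Theorem 7.** *Let $X,Y$ be complex Banach spaces, and let $F$ be holomorphic and satisfy* (3.1). *Suppose that $t=\|x_0-x^\star\|$ satisfies $t\le r/2$, $lt<1$, $g(t)<1$ and $C(t)t^2<1$. Then the iterates* (1.2) *exist, converge to $x^\star$, and*

$$\|x_{n+1}-x^\star\|\le C(\|x_n-x^\star\|)\,\|x_n-x^\star\|^3.\tag{3.2}$$

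*The leading constant $C(0)=c^2/4+d/6$ is best possible.*

*Proof.* Assume $x^\star=0$ and $F'(0)=I$. Since $g$ and $C$ are nondecreasing on the range considered, it suffices to prove (3.2) for one step $x\mapsto x^+$ with $\|x\|=t>0$.

From (3.1), $\|F'(x)^{-1}\|\le1/(1-lt)$ and $\|L_F(x)\|\le g(t)$. Let $s$ be the Newton step at $x$. Taylor's formula gives

$$F'(x)(x+s)=\int_0^1\theta F''(\theta x)(x,x)\,d\theta,\qquad\text{so}\qquad\|x+s\|\le\frac{(3c+2dt)t^2}{6(1-lt)}.$$

It follows from (1.2) that

$$F'(x)(I-L_F(x))x^+=E(x,x)+\tfrac12F''(x)(x+s,x),\qquad E=\int_0^1\theta F''(\theta x)\,d\theta-\tfrac12F''(x).$$

So (3.2) follows once we show $\|E\|\le dt/6$.

The function $\xi(\zeta)=[F''(\zeta rx/t)-F''(0)]/(r\zeta)$ is holomorphic on $\mathbb D$ and bounded by $d$. With $a=t/r\le\frac12$,

$$-\frac Et=\frac12\xi(a)-\int_0^1\theta^2\xi(\theta a)\,d\theta .$$

On the unit circle, the Poisson kernels $\Pi_a(\zeta)=(1-a^2)/|\zeta-a|^2$ satisfy

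$$\frac{\Pi_{\theta a}}{\Pi_a}\le\frac{(1+a)(1-\theta a)}{(1-a)(1+\theta a)}\le\frac{3(2-\theta)}{2+\theta}\le3-2\theta .$$

As $\int_0^1\theta^2(3-2\theta)\,d\theta=\frac12$, the kernel $\frac12\Pi_a-\int_0^1\theta^2\Pi_{\theta a}\,d\theta$ is nonnegative. Its mean is $\frac12-\frac13=\frac16$. Applying Poisson's formula to $\ell\circ\xi$, for every functional $\ell$ of norm one, gives $\|E\|\le dt/6$.

For $F(z)=z+\frac c2z^2-\frac d6z^3$, one Halley step sends $z$ to $(c^2/4+d/6)z^3+O(z^4)$. This proves the last assertion. $\square$

## 4. NUMERICAL EXAMPLES

In all examples $x_0=0$.

**Example 8.** On Euclidean $\mathbb C^2$ let

$$F(z)=z-a-\big(\tfrac12z_2^2,\ \tfrac16z_1^3\big),\qquad a\in\mathbb C^2.$$

Then $F''(z)(u,v)=-(u_2v_2,\ z_1u_1v_1)$, so $M=1$ on the unit ball. Case (B) of Theorem 1 gives convergence for all $\|a\|\le0.5$. Any majorant in the sense of [9] has $\varphi''(t)\ge1+t$. That theory therefore requires

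$$\|a\|\le\eta^\star(1,1)=\sqrt3-\tfrac43=0.3987\ldots\qquad\square$$

**Example 9.** On Euclidean $\mathbb C^2$, with an integer $n\ge2$, let

$$F(z)=z-a-\Big(\frac{z_2^3}3,\ \frac{2z_1^{n+2}}{(n+1)(n+2)}\Big).$$

On the unit ball $\beta=0$ and $L=2$, whereas $K\ge2n$. Case (A) of Theorem 1 gives convergence for all $\|a\|\le\frac23$, for every $n$. By Remark 5, the criterion of [1] requires $\|a\|\le\eta^\star(0,12)=0.2721\ldots$ A majorant in the sense of [9] has $\varphi'''(t)\ge\max\{2,2nt^{n-1}\}$ almost everywhere, so it has no positive zero when $\|a\|$ is close to $\frac23$. $\square$

**Example 10.** We show that Theorem 1 fails in the real Euclidean plane, for any $\beta\ge0$ and $L>0$. Normalize as in Section 2 and identify $\mathbb R^2$ with $\mathbb C$. For $b\in\mathbb C$ consider the step

$$z\mapsto z-\frac{2f(z)f'(z)}{2f'(z)^2-bf(z)},\tag{4.1}$$

which is Halley's step when $b=f''(z)$. By (2.3), the Halley iterates of $f$ increase from $0$ to $1$.

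Now fix $b=\beta+iL/2$. Near the double zero $1$, the step (4.1) multiplies $z-1$ by $\Lambda+O(|z-1|)$, where

$$\Lambda=\frac{2(\beta+L)-b}{4(\beta+L)-b}\notin\mathbb R,\qquad |\Lambda|<1 .$$

Choose $N$ with $\operatorname{Re}\Lambda^N<0$. Take $n$ Halley steps, followed by $N$ steps (4.1) with this $b$. For large $n$ we get distinct points $z_0,\dots,z_{n+N}$, with $|z_j|>\frac12$ for $j\ge n$ and $|z_{n+N}|>1$. These properties persist when $f$ is replaced by the cubic $\tilde f$ in which $\eta^\star$ and $L$ are lowered slightly to $\tilde\eta$ and $\tilde L$. We keep the notation $z_j$ for the new points.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\varepsilon>0$ put $\chi(z)=\chi_0(\log|z|/\log\varepsilon)$, with $\chi(0)=1$, and

$$F(z)=\tilde f(z)+\frac12\sum_{j=n}^{n+N-1}\chi(z-z_j)\big(b-\tilde f''(z_j)\big)(z-z_j)^2 .$$

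We have $|z|\,\|\chi'(z)\|+|z|^2\|\chi''(z)\|=O(1/|\log\varepsilon|)$. So on $|z-z_j|\le\varepsilon$ the real second derivative of $F$ differs by $o(1)$, as $\varepsilon\to0$, from multiplication by a convex combination of $\tilde f''(z)$ and $b$. This combination is within $\max\{\tilde L|z|,L/2\}<L|z|$ of $\beta$. Outside these discs $F=\tilde f$.

For small $\varepsilon$, the smooth map $F$ therefore satisfies $(C_1)$, $(C_2)$, $(C_3)'$ and $(C_4)'$ with $\eta=\tilde\eta<\eta^\star$. Its Halley iterates begin with $z_0,\dots,z_{n+N}$ and leave $\overline U(0,1)$. With $D=U(0,1)$ the iteration breaks down.

The same construction works in case (B), with $f(z)=\frac12(1-z)^2$ and $b=i/2$, if one lowers $\eta^\star$ and $\beta$. $\square$

**Example 11.** Lemma 4 does not extend to all complex norms. On $\mathbb C^3$ with $\|z\|=\max\{|z_1|+|z_2|,|z_3|\}$, let

$$F(z)=z-\big(\tfrac12,\ \tfrac12(z_1+z_2)^2,\ \tfrac16z_1^3+z_1z_2+\tfrac12z_2^2\big).$$

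Here $M=1$ on the unit ball and $\eta=\frac12$. One finds $x_1=(\frac12,\frac16,\frac1{24})$ and

$$\|F(x_1)\|=\tfrac{11}{144}>\tfrac1{18}=f(\|x_1\|).$$

So $x_1$ lies in no set $Z(t)$. This does not show divergence, but an extension of Theorem 1 to all complex Banach spaces would need different invariant sets. $\square$
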